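# A Superpolynomial Gap Between $\ell_p$ and $\ell_q$ Low-Rank Approximation of Sign Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the rank needed to approximate a $\pm1$ matrix depends on the exponent of the entrywise error. For every $1\le p<q<\infty$ we construct sign matrices with $m$ columns and $\mathrm{poly}(m)$ rows on which rank $m^{o(1)}$ gives relative $\ell_p$ error $o(1)$, while rank $m^{1-o(1)}$ still gives relative $\ell_q$ error $1-o(1)$. For $p<2$ we also obtain square examples on which the truncated SVD of any rank $o(m)$ is asymptotically no better than the zero matrix. The proof rests on a polynomial gap between the $L_p$ and $L_q$ approximate degrees of a Boolean function. That gap also disproves the heat-smoothing conjecture of Mendel and Naor for every $1<p<2$.

## 1 Introduction

The singular value decomposition (SVD) gives the best rank-$k$ approximation of a matrix in the Frobenius norm. Chierichetti, Gollapudi, Kumar, Lattanzi, Panigrahy, and Woodruff [5] gave approximation algorithms for the entrywise $\ell_p$ version of the problem, for every $p\ge1$. The $\ell_p$ version is much harder to solve, so it is natural to ask what it offers that the SVD does not.

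Two kinds of evidence appear in [5]. The first is a pair of matrices, each with one very large entry, on which the rank-one SVD is poor. Both have rank two, so one more singular vector repairs them. The second is a set of experiments, including some on $\pm1$ matrices, which show moderate gains over the SVD at equal rank. This leaves a basic question. *On data without outliers, can polynomially more rank always make up for optimizing the wrong norm?*

With outliers the answer is easily seen to be no. Add $m^{3/4}I$ to the $m\times m$ all-ones matrix. The result has small relative $\ell_1$ error at rank one, but needs linear rank in $\ell_2$.

For bounded matrices the question is more delicate. Clipping a good $\ell_p$ approximation makes it a good $\ell_q$ approximation for every finite $q$, and the only obstacle is that clipping raises the rank. Indeed, at constant accuracy, rank $k$ in $\ell_p$ always implies rank $2^{O(k)}$ in $\ell_q$, whatever the size of the matrix (Lemma 11). The largest gap we know of in earlier work is polynomial [12].

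### 1.1 Our Contributions

We show that the answer is no for every pair of exponents. Fix $1\le p<q<\infty$. There is a constant $c>0$ such that, with
$$k=\big\lceil 2^{(\log m)^{1-c}}\big\rceil,\qquad \varepsilon=2^{-(\log m)^{c}},\tag{1}$$
for every large $m$ some sign matrix $A$ with $m$ columns and $\mathrm{poly}(m)$ rows satisfies
$$\mathrm{opt}_{k,p}(A)\le\varepsilon|A|_p\qquad\text{and}\qquad \mathrm{opt}_{m/k,\,q}(A)\ge(1-\varepsilon)|A|_q .$$
This is Theorem 9. Since $m/k\ge 2^{(\log k)^{1+c}}$, no two finite exponents give polynomially equivalent notions of approximate rank. For $p<2=q$ the matrix can be taken square, and the SVD needs rank $\Omega(m)$ to capture even one percent of its squared Frobenius norm (Theorem 10).

The proof has three steps. First, we find the exact asymptotic degree needed to approximate the parity of many rare bits in $L_p$. If $\mu$ bits are set on average, this degree is $\delta_p\mu$, where $\delta_p$ is strictly increasing in $p$. For example, $\delta_1=3$ and $\delta_2=4$.

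Second, we compose this function with itself so that the constant-factor gap compounds. Errors compound too, and the usual method of error reduction fails because it takes powers of an unbounded approximant. We instead carry approximations of every accuracy through the induction. This gives a Boolean function on $N$ bits whose $L_p$ and $L_q$ degrees differ by a factor $N^{\Omega(1)}$ (Theorem 7). Third, we turn degree into rank.

The second step has a consequence outside low-rank approximation. The *heat-smoothing conjecture* of Mendel and Naor [14], as formulated for real functions in [8], states that for $1<p<\infty$,
$$\|e^{-\tau\Delta}g\|_p\le e^{-c_p\tau D}\|g\|_p$$
whenever $g$ is a function on the Boolean cube with no Fourier coefficients below level $D$. We show that this is false for every $1<p<2$. In the same range, the linear Bernstein–Markov inequality $\|\Delta P\|_p\le C_p\deg(P)\|P\|_p$ is also false (Corollary 8).

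### 1.2 Related Work

Algorithms for entrywise low-rank approximation were developed in [5, 19] and later in [3, 4, 11, 20]. These works compare a solution with the optimum for the same exponent. We compare the optima for different exponents.

The closest result is due to Malykhin [12]. Building on the non-rigidity theorem of Alman and Williams [1], he showed that for $p<2$ the first $m$ Walsh functions are well approximated in $L_p$ by a space of dimension $m^{1-\delta}$, with $\delta=\delta(p)>0$. In $L_2$ they need linear dimension. The idea of approximating parity on its typical inputs comes from this line of work. Our last step in Theorem 9 uses the principle, also found in Malykhin [13], that a Khintchine-type moment inequality implies rigidity in the dual norm.

Several other ingredients are standard in spirit. Amplifying a gap by iterated composition is used in [2, 15]. Passing from degree to rank through a small matrix gadget and a dual polynomial is the method of Sherstov [17] and Shi and Zhu [18]. The estimates of Section 3 are explicit instances of weighted potential theory [16], although we use no result from that theory. Approximate degree in $L_1$ governs the running time of the agnostic learning algorithm of [9], and approximate degree in $L_2$ governs that of the low-degree algorithm of [10].

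Heilman, Mossel, and Oleszkiewicz [8] proved heat smoothing for $D=1$ and for $\{-1,0,1\}$-valued functions. Bounds with a larger power of $\tau$ appear in [6, 14]. The inequality $\|\Delta P\|_p\le\deg(P)^2\|P\|_p$ always holds [6, 7], and Eskenazis and Ivanisvili [6] lowered its exponent for $1<p<\infty$. We know of no earlier counterexample to heat smoothing or to the linear Bernstein–Markov inequality for $1<p<2$.

## 2 Background

For an $n\times m$ matrix $M$, let $|M|_p=(\sum_{i,j}|M_{ij}|^p)^{1/p}$. Let $\mathrm{opt}_{k,p}(A)$ be the minimum of $|A-M|_p$ over matrices $M$ of rank at most $k$. Logarithms are base two, and $q'=q/(q-1)$.

Double bars denote norms with respect to a probability measure, which is uniform for vectors and matrices. Thus $\|M\|_p=(nm)^{-1/p}|M|_p$, and sign matrices have $\|A\|_p=1$. We write $\langle M,M'\rangle=(nm)^{-1}\sum_{i,j}M_{ij}M'_{ij}$.

Every $g:\{\pm1\}^N\to\mathbb R$ has a Fourier expansion $\sum_S\hat g(S)x^S$, where $x^S=\prod_{i\in S}x_i$. For real $d$ and $D$, let
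$$\mathcal P_d=\mathrm{span}\{x^S:|S|\le d\},\qquad \mathcal T_D=\mathrm{span}\{x^S:|S|\ge D\}.$$
We write $d_p(g,V)=\min_{v\in V}\|g-v\|_p$ for the distance to a subspace $V$. The Laplacian is defined by $\Delta x^S=|S|x^S$. For $\tau\ge0$, the operator $e^{-\tau\Delta}$ is a contraction on every $L_p$.

We will repeatedly use Cauchy's estimate in the following form.

**Lemma 1.** *Let $\Phi(\zeta)=\sum_{i\ge0}\zeta^iv_i$ be analytic near the disk $|\zeta|\le r$, with values in the complex functions on a finite probability space. Then $\|v_i\|_p\le r^{-i}\max_{|\zeta|=r}\|\Phi(\zeta)\|_p$.*

*Proof.* The coefficient $v_i$ is the average of $\zeta^{-i}\Phi(\zeta)$ over $|\zeta|=r$. Apply the triangle inequality. ∎

## 3 A sharp degree threshold for the parity of rare bits

In this section $y_1,\dots,y_B\in\{0,1\}$ are independent with mean $\beta\le1/2$. We put $\mu=\beta B$ and
$$\mathrm{Par}(y)=(-1)^{y_1+\dots+y_B}.$$
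All polynomials in $y$ are multilinear.

For $1\le p<\infty$, let $a=a_p$ be the unique root in $(0,1)$ of $a^p=(1-a)^2$, and define
$$\delta_p=a^{-p}\Big(1+\big(\tfrac2p-1\big)a^2\Big).$$
We will show that $\delta_p\mu$ is the threshold degree for approximating $\mathrm{Par}$ in $L_p$ when $\beta$ is small. We need the lower bound only for exponents greater than one.

**Lemma 2.** *The number $\delta_p$ is positive and strictly increasing in $p$.*

*Proof.* The ratio $a^p/(1-a)^2$ increases in $a$ and decreases in $p$, so $a_p$ is strictly increasing. Using $2/p=\ln a/\ln(1-a)$, we get
$$\delta_p=\frac{1+a}{1-a}+\frac{\phi(a)}{\phi(1-a)},\qquad\text{where }\ \phi(a)=\frac{a\ln(1/a)}{1-a}.$$
The function $\phi$ is positive and increasing, since it equals $\ln u/(u-1)$ at $u=1/a$. Hence both terms increase with $a$. ∎

### 3.1 Approximation above the threshold

**Lemma 3.** *Let $1\le p<\infty$ and $\delta>\delta_p$. There are $C,\eta>0$, depending only on $p$ and $\delta$, such that for every integer $j\ge\delta\mu$ some real polynomial $P$ of degree at most $j$ satisfies $\|\mathrm{Par}-P\|_p\le Ce^{-\eta j}$.*

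*Proof.* Let $a=a_p$. For $|\zeta|<1/a$, using the principal branch, define
$$w(\zeta)=\Big(1-\frac\zeta a\Big)(1-a\zeta)^{2/p-1},\qquad h(\zeta)=\frac{2a^{1-p}}p(\zeta-1),$$
$$\Phi(\zeta)=e^{\mu h(\zeta)}\prod_{b=1}^B\big(1+(w(\zeta)-1)y_b\big).$$
We have $w(1)=-(1-a)^{2/p}/a=-1$, so $\Phi(1)=\mathrm{Par}$. Since $w(0)=1$, the coefficient $v_i$ of $\zeta^i$ in $\Phi$ is a real polynomial of degree at most $i$ in $y$. By independence,
$$\|\Phi(\zeta)\|_p=e^{\mu\operatorname{Re}h}\big(1+\beta(|w|^p-1)\big)^{B/p}\le e^{\mu U(\zeta)},\qquad U=\frac{|w|^p-1}p+\operatorname{Re}h .$$

We now evaluate $U$ and its radial derivative at $\zeta=e^{\mathrm i\varphi}$. There $|a-\zeta|=|1-a\zeta|$, so
$$|w|^p=a^{-p}|1-a\zeta|^2=1+2a^{1-p}(1-\cos\varphi).$$
Thus $U=0$ on the unit circle. Also
$$\frac{\zeta w'}{w}=\frac{\zeta}{\zeta-a}-\Big(\frac2p-1\Big)\frac{a\zeta}{1-a\zeta}.$$
The radial derivative of $U$ is $|w|^p\operatorname{Re}(\zeta w'/w)+\operatorname{Re}(\zeta h')$, which equals
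$$a^{-p}\Big[1-a\cos\varphi-\Big(\frac2p-1\Big)(a\cos\varphi-a^2)\Big]+\frac{2a^{1-p}}p\cos\varphi=\delta_p .$$

Fix $\bar\delta\in(\delta_p,\delta)$. Since $U$ is smooth near the unit circle, there is $r\in(1,1/a)$ with $U\le\bar\delta\ln r$ on $|\zeta|=r$. Lemma 1 gives $\|v_i\|_p\le r^{\bar\delta\mu-i}$. For $P=\sum_{i\le j}v_i$ we conclude that
$$\|\mathrm{Par}-P\|_p\le\frac{r^{\bar\delta\mu-j}}{r-1}\le\frac{r^{-(1-\bar\delta/\delta)j}}{r-1}.\qquad∎$$

### 3.2 No correlation below the threshold

**Lemma 4.** *Let $1<q<\infty$ and $0<\delta<\delta_q$. There are $\beta_0,\eta>0$, depending only on $q$ and $\delta$, such that whenever $\beta\le\beta_0$ there is a real polynomial*
$$\Psi(y)=\sum_{|S|>\delta\mu}c_S\prod_{b\in S}(y_b-\beta)\qquad\text{with}\qquad\|\mathrm{Par}-\Psi\|_{q'}\le e^{-\eta\mu}.$$

*Proof.* It suffices to show that every real polynomial $P$ of degree at most $j=\lfloor\delta\mu\rfloor$ satisfies
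$$|\mathbf E[P\cdot\mathrm{Par}]|\le e^{-\eta\mu}\|P\|_q.\tag{2}$$
Indeed, by the Hahn–Banach theorem there is then a function $E$ with $\|E\|_{q'}\le e^{-\eta\mu}$ such that $\Psi=\mathrm{Par}-E$ is orthogonal to all such $P$. The products $\prod_{b\in S}(y_b-\beta)$ form an orthogonal basis, so $\Psi$ has the required form.

Write $s=q'$. For $w\in\mathbb C$, let
$$K_w=\prod_{b=1}^B\big(1-2\beta+(w-1)(y_b-\beta)\big),\qquad F(w)=\mathbf E[PK_w].$$
Then $K_{-1}=\mathrm{Par}$. By orthogonality, $F$ is a polynomial of degree at most $j$ in $w$.

A factor of $K_w$ equals $1-\beta(w+1)$ when $y_b=0$, and $w-\beta(w+1)$ when $y_b=1$. Its $s$th absolute moment is therefore $1+s\beta V(w)+O(\beta^2)$, uniformly on bounded sets of $w$, where
$$V(w)=\frac{|w|^s-1}s-\operatorname{Re}w-1.$$
By Hölder's inequality,
$$|F(w)|\le e^{\mu(V(w)+O(\beta))}\|P\|_q.\tag{3}$$

Let $a=a_q$ and $R=a^{1-q}$, so that $R^s=a^{-q}=(1-a)^{-2}$. For $|\zeta|>a$, define
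$$w(\zeta)=-R\zeta\Big(1-\frac a\zeta\Big)^{2/s},\qquad h(\zeta)=\frac{2R}s\Big(1-\frac1\zeta\Big)-\big(w(\zeta)+R\zeta\big)+\frac R\zeta-1 .$$
Both functions are analytic, $h$ is bounded at infinity, $w(1)=-1$, and $h(1)=0$. Put
$$U(\zeta)=V(w(\zeta))-\operatorname{Re}h(\zeta)=\frac{|w|^s-1}s-\frac{2R}s\operatorname{Re}\Big(1-\frac1\zeta\Big)+R\operatorname{Re}\Big(\zeta-\frac1\zeta\Big).$$
At $\zeta=e^{\mathrm i\varphi}$ we have $|w|^s=a^{-q}|1-a/\zeta|^2=1+2R(1-\cos\varphi)$, so $U=0$. Since $\zeta w'/w=1+\frac2s\cdot\frac{a/\zeta}{1-a/\zeta}$, the radial derivative of $U$ there is
$$a^{-q}\Big[1+a^2-2a\cos\varphi+\frac2s(a\cos\varphi-a^2)\Big]-\frac{2R}s\cos\varphi+2R\cos\varphi=\delta_q .$$
Here we used $1-2/s=2/q-1$.

Fix $\bar\delta\in(\delta,\delta_q)$. This time we move inward: there is $r\in(a,1)$ with $U\le\bar\delta\ln r$ on $|\zeta|=r$. The function $\zeta^{-j}e^{-\mu h(\zeta)}F(w(\zeta))$ is analytic and bounded on $|\zeta|\ge r$, and it equals $F(-1)$ at $\zeta=1$. The maximum principle and (3) give
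$$|F(-1)|\le r^{-j}\,r^{\bar\delta\mu}\,e^{O(\beta)\mu}\|P\|_q\le\big(r^{\bar\delta-\delta}e^{O(\beta)}\big)^\mu\|P\|_q .$$
Neither $r$ nor the implied constant depends on $\beta$ or $B$. Since $r<1$, this proves (2) for small enough $\beta$. ∎

## 4 An $N^{\Omega(1)}$ degree gap for Boolean functions

In this section we amplify the ratio $\delta_q/\delta_p$ by composition. We first bound the effect of perturbing the inputs of a polynomial.

**Lemma 5.** *Let $1\le p<\infty$, and let $(y_b,e_b)$, $b=1,\dots,B$, be independent pairs. Suppose that $y_b\in\{0,1\}$ has mean $\beta\le1/2$, and that $e_b$ is complex with $\|e_b\|_p\le\beta/(2B)$. Then every multilinear $P$ satisfies $\|P(y+e)\|_p\le3\|P(y)\|_p$.*

*Proof.* The derivative $\partial_bP$ is the difference of the restrictions of $P$ to $y_b=1$ and $y_b=0$. Hence
$$\|\partial_bP\|_p\le\big(\beta^{-1/p}+(1-\beta)^{-1/p}\big)\|P\|_p\le(2/\beta)\|P\|_p.$$
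Now $P(y+e)=\sum_S\partial_SP(y)\prod_{b\in S}e_b$, and $\partial_SP$ does not involve the coordinates in $S$. By independence, the term indexed by $S$ has norm at most $B^{-|S|}\|P\|_p$. These bounds sum to $(1+1/B)^B\|P\|_p\le3\|P\|_p$. ∎

### 4.1 The construction

Fix $1\le p<q<\infty$. By Lemma 2 we can choose
$$\delta_p<\alpha_1<\alpha_2<\alpha_3<\alpha_4<\delta_q,\qquad\kappa=\tfrac12\min(\alpha_2-\alpha_1,\ \alpha_4-\alpha_3).$$
Choose $\beta=2^{-\ell}$, with $\ell\ge1$, small enough for Lemma 4 with $\delta=\alpha_4$. Then choose a sufficiently large integer $\mu$, and put
$$B=\mu/\beta,\qquad\theta=\frac{\beta}{20B}=\frac{\beta^2}{20\mu}.$$
All of these constants depend only on $p$ and $q$.

Parity takes rare bits as input but returns a nearly balanced bit. To iterate it, we compute several parities at once. Let $\Gamma=\mathbb F_2^\ell$, identified with $\{\pm1\}^\ell$.

> **Construction 1.** The function $G_t:\{\pm1\}^{N_t}\to\Gamma$.
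>
> 1. Read $\ell$ fresh input bits as an element $X\in\Gamma$. If $t=0$, return $X$.
> 2. For each $\gamma\in\Gamma$ and each $b\in\{1,\dots,2\mu\}$, evaluate $G_{t-1}$ on fresh input bits. Set $Y_{\gamma,b}=1$ if the result is $0$, and $Y_{\gamma,b}=0$ otherwise.
> 3. Return $X+\sum_{\gamma,b}Y_{\gamma,b}\,\gamma$.

The number of inputs satisfies $N_{t+1}=\ell+2BN_t$, so $N_t\le\ell(3B)^t$. Because of the shift by $X$, the value $G_t$ is exactly uniform. Hence $Y=\mathbf 1[G_t=0]$ has mean $\beta$, and
$$Y-\beta=\beta\sum_{\chi\ne1}\chi(G_t),\tag{4}$$
where $\chi$ ranges over the nontrivial characters of $\Gamma$. The coefficients on the right sum to less than one.

A nontrivial character equals $-1$ on half of $\Gamma$, and $2^{\ell-1}\cdot2\mu=B$. Therefore
$$\chi(G_{t+1})=\chi(X)\,\mathrm{Par}(Y_1,\dots,Y_B),\tag{5}$$
where $Y_1,\dots,Y_B$ are copies of $Y$, and $X,Y_1,\dots,Y_B$ depend on disjoint sets of variables.

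**Lemma 6.** *Let $d_t=\ell(\alpha_2\mu)^t$ and $D_t=(\alpha_3\mu)^t$. If $\mu$ is large enough, then for every $t\ge0$ and every nontrivial $\chi$:*

*(a) for every integer $i\ge1$, the function $\chi(G_t)$ is within $\theta4^{-i}$ of $\mathcal P_{id_t}$ in $L_p$;*

*(b) the function $\chi(G_t)$ is within $\theta$ of $\mathcal T_{D_t}$ in $L_{q'}$.*

*Proof.* The function $\chi(G_0)$ is a monomial of degree between $1$ and $\ell$, so both claims hold for $t=0$. Assume that they hold for $t$. The conditions on $\mu$ below do not depend on $t$.

**Part (a).** Let $Q_u$ be a best $L_p$ approximation to $Y$ from $\mathcal P_{ud_t}$. By (4) we have $\|Y-Q_u\|_p\le\theta4^{-u}$, and $Q_u=Y$ for large $u$. Define the polynomial
$$Y(\zeta)=Q_1+\sum_{u\ge1}\zeta^u(Q_{u+1}-Q_u).$$
Then $Y(1)=Y$, and the coefficient of $\zeta^u$ has degree at most $(u+1)d_t$. For $|\zeta|=2$,
$$\|Y(\zeta)-Y\|_p\le\sum_{u\ge1}(2^u+1)\cdot\tfrac54\,\theta4^{-u}\le2\theta\le\frac{\beta}{2B}.$$

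Given $i\ge1$, let $j=\lceil\alpha_1\mu i\rceil$, and take $P$ from Lemma 3 with $\delta=\alpha_1$. For large $\mu$ we have $\|P\|_p\le2$. Expand
$$P\big(Y_1(\zeta),\dots,Y_B(\zeta)\big)=\sum_u\zeta^uv_u .$$
Each monomial of $P$ has at most $j$ factors, so $v_u$ has degree at most $(j+u)d_t$. Lemmas 5 and 1 give $\|v_u\|_p\le6\cdot2^{-u}$.

Consider $\chi(X)\sum_{u\le\kappa\mu i}v_u$. When $\kappa\mu\ge2$, its degree is at most
$$\ell+(\alpha_1\mu i+1+\kappa\mu i)d_t\le\alpha_2\mu i\,d_t=id_{t+1}.$$
By (5), its $L_p$ distance from $\chi(G_{t+1})$ is at most
$$Ce^{-\eta\alpha_1\mu i}+12\cdot2^{-\kappa\mu i}.$$
Since $\theta$ decays only like $1/\mu$, for large $\mu$ this is at most $\theta4^{-i}$ for all $i\ge1$ simultaneously.

**Part (b).** By (4) we can write $Y-\beta=W+E$, with $W\in\mathcal T_{D_t}$ and $\|E\|_{q'}\le\theta$. Now let $Y(\zeta)=\beta+W+\zeta E$. For $|\zeta|=2$ we have $\|Y(\zeta)-Y\|_{q'}\le3\theta\le\beta/(2B)$.

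Take $\Psi$ from Lemma 4 with $\delta=\alpha_4$, so that $\|\Psi\|_{q'}\le2$. Expand
$$\Psi\big(Y_1(\zeta),\dots,Y_B(\zeta)\big)=\sum_{|S|>\alpha_4\mu}c_S\prod_{b\in S}(W_b+\zeta E_b)=\sum_u\zeta^uv_u .$$
Lemmas 5 and 1 give $\|v_u\|_{q'}\le6\cdot2^{-u}$.

If $u\le\kappa\mu$, every product contributing to $v_u$ has at least $\alpha_3\mu$ factors $W_b$. All factors of such a product depend on disjoint sets of variables, so $v_u\in\mathcal T_{D_{t+1}}$. Multiplication by $\chi(X)$ preserves this, since $X$ consists of fresh variables. Hence $\chi(X)\sum_{u\le\kappa\mu}v_u$ lies in $\mathcal T_{D_{t+1}}$. By (5), its $L_{q'}$ distance from $\chi(G_{t+1})$ is at most $e^{-\eta\mu}+12\cdot2^{-\kappa\mu}$. This is at most $\theta$ for large $\mu$. ∎

We can now prove the degree gap.

**Theorem 7.** *Let $1\le p<q<\infty$. There is $c_0\in(0,1]$ such that, for every large $N$, there are a function $f:\{\pm1\}^N\to\{\pm1\}$, integers $1\le d\le D\le N$, and functions $P\in\mathcal P_d$ and $W\in\mathcal T_D$ with*
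$$D\ge N^{c_0}d,\qquad\|f-P\|_p\le2^{-N^{c_0}},\qquad\|f-W\|_{q'}\le2^{-N^{c_0}}.$$

*Proof.* Let $\rho=\alpha_3/\alpha_2>1$ and $L=\lceil\rho^{t/2}\rceil$. Fix a nontrivial $\chi$, and let $f$ be the product of $L$ copies of $\chi(G_t)$ on disjoint sets of variables.

To obtain $P$, replace each factor by its approximation from Lemma 6(a) with $i=L$. The degree is at most $d=\lfloor L^2d_t\rfloor$. By independence, the error is at most $(1+\theta4^{-L})^L-1\le2^{-L}$.

To obtain $W$, use Lemma 6(b) to write each factor as a member of $\mathcal T_{D_t}$ plus an error of $L_{q'}$ norm at most $\theta$. Expand the product, and keep the terms with at most $L/2$ error factors. Their sum $W$ lies in $\mathcal T_D$ for $D=\lceil LD_t/2\rceil$. Since $\theta\le1/20$, the remaining terms have total $L_{q'}$ norm at most
$$2^L\big(\theta(1+\theta)\big)^{L/2}\le2^{-L}.$$

We have $D/d\ge\rho^t/(2\ell L)\ge\rho^{t/2}/(4\ell)$. The number of variables is $LN_t\le C_1^t$ for $t\ge1$ and some constant $C_1$. Given $N$, take $t=\lfloor\log N/\log C_1\rfloor$ and add unused variables. Then both $L$ and $D/d$ are at least $N^{c_0}$ for a suitable $c_0$. Finally, $D\le N$ because $W\neq0$. ∎

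### 4.2 A counterexample to heat smoothing

Before turning to matrices, we record what Theorem 7 gives when one of its two exponents is $2$.

**Corollary 8.** *Let $1<p<2$. There is $c>0$ such that the following hold on $\{\pm1\}^N$ for every large $N$.*

*(a) For some $d\ge1$, a nonzero $P\in\mathcal P_d$ satisfies $\|\Delta P\|_p\ge N^{c}d\,\|P\|_p$. This also holds for $p=1$.*

*(b) For some $D\ge1$, a nonzero $g\in\mathcal T_D$ satisfies $\|\Delta g\|_p\le N^{-c}D\,\|g\|_p$.*

*In particular, no bound $\|e^{-\tau\Delta}g\|_p\le C_pe^{-c_p\tau D}\|g\|_p$ with $c_p>0$ holds for all $N$, $D$, $\tau>0$, and $g\in\mathcal T_D$.*

*Proof.* We use the inequality $\|g-e^{-\tau\Delta}g\|_p\le\tau\|\Delta g\|_p$, which follows by integrating the semigroup.

For (a), apply Theorem 7 to the pair $(p,2)$, and put $\tau=2/D$. Then $\|P\|_p=1+o(1)$, while
$$\|e^{-\tau\Delta}P\|_p\le\|e^{-\tau\Delta}W\|_2+o(1)\le e^{-2}+o(1).$$
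Hence $\|\Delta P\|_p\ge(D/3)\|P\|_p$ for large $N$, and $D\ge N^{c_0}d$.

For (b), apply Theorem 7 to the pair $(2,p')$, and put $\tau=1/(4d)$. For $0\le u\le\tau$,
$$\|e^{-u\Delta}W-f\|_p\le\|e^{-u\Delta}P-P\|_2+o(1)\le\tfrac14+o(1).$$
So $g=\tau^{-1}\int_0^\tau e^{-u\Delta}W\,du$ lies in $\mathcal T_D$ and has $\|g\|_p\ge3/4-o(1)$. Moreover,
$$\|\Delta g\|_p=\tau^{-1}\|W-e^{-\tau\Delta}W\|_p\le(1+o(1))d\le2N^{-c_0}D\|g\|_p .$$

For the last claim, take $g$ from (b) and $\tau=N^c/(2D)$. Then $\|e^{-\tau\Delta}g\|_p\ge\|g\|_p/2$, although $\tau D\to\infty$. ∎

## 5 An $m^{o(1)}$ versus $m^{1-o(1)}$ rank gap for sign matrices

In this section we turn the function of Theorem 7 into a matrix. The polynomial $P$ becomes a low-rank approximation, and $W$ becomes a certificate for the lower bound.

### 5.1 From functions to matrices

Fix $1\le p<q<\infty$ and an integer $t\ge1$. Let $m$ be large, and put $n=m^t$. Apply Theorem 7 with $N=\lfloor\sqrt{\log m}\rfloor$, and set
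$$\varepsilon_0=2^{-N^{c_0}},\qquad\Lambda=2^{N+1}.$$
Let $k$ and $\varepsilon$ be as in (1) with $c=c_0/3$. For large $m$ we have $\varepsilon_0\le\varepsilon/10$. Since $\|W\|_1\le2$, we also have $\|W\|_\infty\le\sum_S|\hat W(S)|\le\Lambda$.

Let $\nu$ be the least power of two with $\nu^D\ge n^2$. Let $H_0$ be a Hadamard matrix of order $\nu$, and put
$$H=\begin{pmatrix}H_0&-H_0\\-H_0&H_0\end{pmatrix}.$$
For $g:\{\pm1\}^N\to\mathbb R$ and $x,y\in\Omega=\{1,\dots,2\nu\}^N$, define
$$g^H(x,y)=g(H_{x_1y_1},\dots,H_{x_Ny_N}).$$
Every row and column of $H$ is balanced. So if one of $x,y$ is fixed and the other is uniform, the argument of $g$ is uniform on the cube.

The monomial indexed by $S$ becomes a tensor product of $|S|$ copies of $H$ and $N-|S|$ all-ones matrices. This kernel has rank $\nu^{|S|}$. As an integral operator on $L_2(\Omega)$, with the uniform measure, it has norm $\nu^{-|S|/2}$. Hence
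$$\|W^H\|_{\mathrm{op}}\le\Lambda\nu^{-D/2}\le\Lambda/n.\tag{6}$$
Since $\log\nu\le1+2t(\log m)/D$, we also have
$$\log\operatorname{rank}(P^H)\le N+d\log\nu\le2N+2tN^{-c_0}\log m\le\log k.$$

Now draw $x^1,\dots,x^n,y^1,\dots,y^m$ independently and uniformly from $\Omega$. Define $n\times m$ matrices by
$$A_{ij}=f^H(x^i,y^j),\qquad A^\star_{ij}=P^H(x^i,y^j),\qquad Z_{ij}=W^H(x^i,y^j).$$
Then $A$ is a sign matrix, and $A^\star$ has rank at most $k$. We have $\mathbf E\|A-A^\star\|_p^p=\|f-P\|_p^p$, and similarly for $A-Z$. By Markov's inequality, with probability at least $1/2$,
$$\|A-A^\star\|_p\le4\varepsilon_0\qquad\text{and}\qquad\|A-Z\|_{q'}\le4\varepsilon_0.\tag{7}$$
The first inequality gives $\mathrm{opt}_{k,p}(A)\le\varepsilon|A|_p$. It remains to show that $Z$ has little correlation with every matrix of low rank.

### 5.2 The gap for every pair of exponents

**Theorem 9.** *Let $1\le p<q<\infty$. There are $c>0$ and an integer $t$ such that the following holds for every large $m$, with $k$ and $\varepsilon$ as in (1). Some $A\in\{\pm1\}^{m^t\times m}$ satisfies*
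$$\mathrm{opt}_{k,p}(A)\le\varepsilon|A|_p\qquad\text{and}\qquad\mathrm{opt}_{m/k,\,q}(A)\ge(1-\varepsilon)|A|_q .$$
*Moreover, $|\langle A,M\rangle|\le\frac\varepsilon2\|M\|_q$ for every $M$ of rank at most $m/k$.*

*Proof.* Use Section 5.1 with an even integer $t\ge q'$. We first prove a moment inequality for the columns of $Z$. For a tuple $J=(j_1,\dots,j_t)$ of column indices, let
$$z_J=\frac1n\sum_{i=1}^nZ_{ij_1}\cdots Z_{ij_t}.$$
Let $\mathcal J$ be the set of tuples in which some index occurs exactly once.

Suppose that $j$ occurs exactly once in $J$. Given the $y$'s, the number $z_J$ is an average of $n$ independent terms bounded by $\Lambda^t$. Their mean is $\mathbf E_x[W^H(x,y^j)g(x)]$, where $g$ is the product of the other $t-1$ factors. The function $g$ is independent of $y^j$ and is bounded by $\Lambda^{t-1}$. By (6),
$$\mathbf E z_J^2\le\frac{\Lambda^{2t}}n+\Big(\frac\Lambda n\Big)^2\Lambda^{2t-2}\le\frac{2\Lambda^{2t}}n .$$
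There are at most $m^t=n$ tuples. So $\sum_{J\in\mathcal J}z_J^2\le8\Lambda^{2t}$ with probability at least $3/4$. Fix a sample for which this bound and (7) both hold.

For $v\in\mathbb R^m$ we have $\|Zv\|_t^t=\sum_Jz_Jv_{j_1}\cdots v_{j_t}$. By Cauchy–Schwarz, the tuples in $\mathcal J$ contribute at most $\sqrt8\,\Lambda^t|v|_2^t$. Group the other tuples by their pattern of equal indices. There are at most $t^t$ patterns, and in each of them every block has size at least two. Since $\sum_j|v_j|^b\le|v|_2^b$ for $b\ge2$, each pattern contributes at most $\Lambda^t|v|_2^t$. Therefore
$$\|Zv\|_t\le2t\Lambda|v|_2\qquad\text{for all }v\in\mathbb R^m.$$

Let $M$ have rank at most $m/k$. Let $\Pi$ be the orthogonal projector onto its row space, with columns $\Pi_j$. Since $|\Pi_j|_2\le1$ and $\sum_j|\Pi_j|_2^2\le m/k$,
$$\|Z\Pi\|_t^t=\frac1m\sum_j\|Z\Pi_j\|_t^t\le\frac{(2t\Lambda)^t}m\sum_j|\Pi_j|_2^2\le\frac{(2t\Lambda)^t}k .$$
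We have $\log k\ge(\log m)^{2/3}$, whereas $\log(\Lambda/\varepsilon_0)=O(\sqrt{\log m})$. Thus $\|Z\Pi\|_{q'}\le\|Z\Pi\|_t\le\varepsilon_0$ for large $m$. Using $M=M\Pi$, Hölder's inequality, and (7), we get
$$|\langle A,M\rangle|\le|\langle A-Z,M\rangle|+|\langle Z\Pi,M\rangle|\le5\varepsilon_0\|M\|_q\le\tfrac\varepsilon2\|M\|_q .$$

Finally, if $\|M\|_q\ge2$, then $\|A-M\|_q\ge1$. Otherwise $\|A-M\|_q\ge\langle A,A-M\rangle\ge1-\varepsilon$. ∎

The correlation bound shows that any $M$ of rank at most $m/k$ with $\|A-M\|_p\le1/2$ has $\|M\|_q\ge1/\varepsilon$. So although $A$ has no outliers, all of its good approximations of such rank do. A method that keeps the entries of its output bounded cannot find one.

### 5.3 A linear lower bound for the SVD

**Theorem 10.** *Let $1\le p<2$. There is $c>0$ such that the following holds for every large $m$, with $k$ and $\varepsilon$ as in (1). Some $A\in\{\pm1\}^{m\times m}$ has $\mathrm{opt}_{k,p}(A)\le\varepsilon|A|_p$, while for every $r$ its rank-$r$ truncated SVD $A^{(r)}$ satisfies*
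$$|A^{(r)}|_2\le\gamma_r|A|_2\qquad\text{and}\qquad|A-A^{(r)}|_p\ge(1-\gamma_r)|A|_p,$$
*where $\gamma_r=\varepsilon+2(r/m)^{1/4}$.*

*Proof.* Use Section 5.1 with $q=2$ and $t=1$, and consider
$$\operatorname{tr}\big((ZZ^T)^2\big)=\sum_{i,i',j,j'}Z_{ij}Z_{ij'}Z_{i'j}Z_{i'j'} .$$
If $i\ne i'$ and $j\ne j'$, the expectation of a term is the sum of the fourth powers of the singular values of the operator $W^H$. By (6), this is at most $(\Lambda/m)^2\|W\|_2^2$. If exactly one of $i=i'$ and $j=j'$ holds, the expectation is $\|W\|_2^4$, because $H$ is balanced. If both hold, it is at most $\Lambda^4$.

Since $\|W\|_2\le1+\varepsilon_0$ and $\Lambda=m^{o(1)}$, the expected trace is at most $4m^3$ for large $m$. So we can fix a sample for which the trace is at most $16m^3$ and (7) holds. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $Z/m$ then satisfy $\sum_i\sigma_i^4\le16/m$.

For $M$ of rank at most $r$, von Neumann's trace inequality and Cauchy–Schwarz give
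$$|\langle Z,M\rangle|\le\Big(\sum_{i\le r}\sigma_i^2\Big)^{1/2}\|M\|_2\le2(r/m)^{1/4}\|M\|_2 .$$
By (7), it follows that $|\langle A,M\rangle|\le\gamma_r\|M\|_2$. For $M=A^{(r)}$ the left side equals $\|A^{(r)}\|_2^2$. Hence $\|A^{(r)}\|_p\le\|A^{(r)}\|_2\le\gamma_r$, and both claims follow. ∎

### 5.4 An upper bound on the gap

For completeness, we give the standard covering argument showing that the gap is at most exponential.

**Lemma 11.** *Let $1\le p<q<\infty$ and $0<\varepsilon\le1$, and let $A$ have entries in $[-1,1]$. Suppose that $\|A-M\|_p\le\varepsilon$ for some $M$ of rank $k$. Then $\|A-M'\|_q\le2\varepsilon^{p/q}$ for some $M'$ of rank at most $(5/\varepsilon)^k$.*

*Proof.* We may assume that each column $M_j$ is a closest point to $A_j$ in the column space of $M$. Then $\|M_j\|_p\le2$. The ball of radius $2$ in that space has an $\varepsilon$-net of size at most $(5/\varepsilon)^k$.

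Replace each column of $M$ by a nearest net point, and clip its entries to $[-1,1]$. The resulting matrix $M'$ has at most $(5/\varepsilon)^k$ distinct columns. It satisfies $\|A-M'\|_p\le2\varepsilon$ and $\|A-M'\|_\infty\le2$. Hence $\|A-M'\|_q^q\le2^q\varepsilon^p$. ∎

## 6 Conclusions

On sign matrices, an arbitrarily small increase in the exponent can raise the required rank from $m^{o(1)}$ to $m^{1-o(1)}$. In particular, the advantage of $\ell_1$ approximation over the SVD does not come only from outliers in the input, and polynomially many extra singular vectors do not remove it.

Our result concerns the optimal approximations, and gives no new algorithm for finding them. The constant $c$ is small, and we have not tried to optimize it. At constant accuracy, the largest possible gap lies between $2^{(\log k)^{1+c}}$ and $2^{O(k)}$. For $q=2$, the bound $\|\Delta P\|_p\le d^2\|P\|_p$ forces $D\le3d^2$ in Theorem 7, so an exponential gap would need a different construction. Our argument also does not address heat smoothing for $p>2$.
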